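# How many samples does extra width save? Exact worst-case exponents for deep ReLU networks with high-dimensional Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the error of a trained ReLU network decrease like $1/n$ or like $1/\sqrt n$ in the sample size $n$? We study this question for fixed architectures and bounded targets that need not be networks. The inputs are standard Gaussian in $\mathbb R^d$, the noise is Gaussian, and the networks have at least three hidden layers, arbitrary weights and bounded outputs. A network of width $M$ is trained and compared with the best network of width $m\ge2$ and a slightly smaller output bound. We determine two exact rates, up to logarithms. For $m+2\le M\le d-m$, the worst-case excess risk of least squares is

$$n^{-(M+m)/(M+2m)}.$$

For $m+2\le M\le 2m\le d$, the minimax excess risk is

$$n^{-(3m-M)/(5m-2M)}.$$

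Both rates are $1/\sqrt n$ when $M=m\le d/2$. Least squares misses the rate $1/n$ by a power of $n$ whenever the network is narrower than its input, whereas a two-stage estimator attains this rate at $M=2m$. The main tool is an inequality that controls differences of deep networks through low-dimensional projections.

## 1 Introduction

Golestaneh, Taheri and Lederer (2025) ask how many samples are needed to train a deep ReLU network. They argue that the error scales as $1/\sqrt n$, in contrast to the rate $1/n$ of linear least squares. Their evidence is a minimax lower bound for $\ell_1$-constrained networks, together with experiments in which $c_1+\alpha/\sqrt n$ fits the test error better than $c_2+\beta/n$.

These two pieces of evidence concern different regimes. In the lower bound, the target belongs to the network class, and the packing requires a dimension that grows with $n$. In the experiments, the dimension and the architecture are fixed, and the constants $c_1,c_2$ allow for approximation error. We study this second regime.

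Classical theory describes its two extremes. For non-convex classes, an estimator that must stay in the class can have excess risk of order $1/\sqrt n$ (Lee, Bartlett and Williamson, 1998; Mendelson and Williamson, 2002; Mendelson, 2008). The star estimator combines two members of the class and attains $1/n$ up to logarithms (Audibert, 2007; Liang, Rakhlin and Sridharan, 2015). For networks, this combination doubles the width. These results leave open what happens at intermediate widths. They also leave open what happens under the usual procedure, which is to choose a wider network and minimize the training error.

**Contributions.** We consider Gaussian inputs and noise, depth at least three, and bounded outputs. The trained network has width $M$, and the benchmark has width $m\ge2$. All rates are worst-case over bounded targets and hold up to logarithms.

1. We find the exact exponent of least squares for $m+2\le M\le d-m$. We also show that least squares misses the rate $1/n$ for every $m\le M<d$ and attains it for $M\ge d+m$ (Theorem 2.1).
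2. For $d\ge2m$, we find the exact minimax exponent at every width $M\ge m$ other than $m+1$, together with estimators that attain it (Theorem 2.2).
3. We prove a projection inequality for differences of deep networks. Its exponent is the ratio of the number of added neurons per layer to the number of input directions that each network uses (Lemma 3.3).

For $M=m$ or $M\ge m+2$, and $d\ge M+m$, the exponents depend only on $M/m$:

| $M/m$ | $1$ | $5/4$ | $3/2$ | $2$ | $4$ |
|---|---|---|---|---|---|
| least squares | $1/2$ | $9/13$ | $5/7$ | $3/4$ | $5/6$ |
| minimax | $1/2$ | $7/10$ | $3/4$ | $1$ | $1$ |

**Broader implication.** In this model, least squares over a deep network narrower than its input needs polynomially more data, in the worst case, than the parametric rate suggests. Part of this cost is due to the training criterion and can be removed without changing the architecture.

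**Other related work.** Norm-constrained classes of unlimited width are studied by Barron and Klusowski (2018), Yang and Zhou (2023), and Nakhleh and Nowak (2026). Their rates reflect the metric entropy of infinite-dimensional classes. Our classes have logarithmic entropy, so our slow rates have a different cause. Effects of width on rates have been found for quadratic networks (Girardin et al., 2026) and for the sup-norm error of shallow least squares (arXiv:2612.09358). In aggregation, enlarging a finite class to its convex hull does not make least squares optimal (Lecué and Mendelson, 2009).

We borrow four ideas. Perturbing a target with two best approximations goes back to Lee, Bartlett and Williamson (1998). Adding a function that correlates with the residual is the greedy step of Jones (1992). Plane-wave expansions were used for networks by Candès (1999) and Ongie et al. (2020), among others. The use of a narrow ReLU layer as an oblique projection appears in Kim, Min and Park (2024).

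**Organisation.** Section 2 states the model and the theorems. Section 3 states three lemmas, from which Section 4 derives the theorems. Section 5 concludes. The appendices contain standard tools and the proofs of the lemmas.

## 2 Problem formulation and main results

We observe independent pairs

$$y_i=f^*(x_i)+u_i,\qquad i=1,\dots,n,$$

where $x_i\sim\mu:=\mathcal N(0,I_d)$ and $u_i\sim\mathcal N(0,\sigma^2)$ are independent. The target $f^*$ is any measurable function with $|f^*|\le1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and

$$R(f):=\|f-f^*\|^2,\qquad \widehat R(f):=\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2 .$$

A network of width $m$ is a function

$$x\mapsto W^L\phi\bigl(\cdots W^1\phi(W^0x+b^0)+b^1\cdots\bigr)+b^L$$

with $L$ hidden layers of $m$ neurons each. The activation $\phi(s)=\max\{s,0\}$ acts coordinatewise, and the weights and biases are arbitrary. Throughout, we fix

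$$L\ge3,\qquad 2\le m\le M,\qquad d\ge2,\qquad B>1,\qquad\sigma>0 .$$

The benchmark class and the trained class are

$$\mathcal F:=\{\text{networks of width }m\text{ with }|f|\le1\},\qquad \mathcal F^+:=\{\text{networks of width }M\text{ with }|f|\le B\}.$$

Thus $\mathcal F\subset\mathcal F^+$. The slack $B>1$ leaves room for additive corrections. We set $R_0:=\inf_{f\in\mathcal F}R(f)$ and define the worst-case and minimax excess risks

$$\mathcal E_n(\widehat f):=\sup_{|f^*|\le1}\bigl\{\mathbb E\,R(\widehat f)-R_0\bigr\},\qquad \mathcal E_n^*:=\inf_{\widehat f}\mathcal E_n(\widehat f).$$

The infimum runs over all estimators with values in $\mathcal F^+$.

A *least-squares estimator* $\widehat f_{\rm LS}$ is any estimator in $\mathcal F^+$ that minimizes $\widehat R$ up to $1/n$. The tolerance is needed because the infimum may not be attained.

The letters $c,C$ denote positive constants that depend only on $L,m,M,d,B,\sigma$, and $\Lambda$ denotes a factor $C(\log n)^C$. They may change from line to line. All statements are for $n\ge C$.

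**Theorem 2.1 (Least squares).** *Every least-squares estimator has the following properties.*

*(a) If $M\ge m+2$, then $\mathcal E_n(\widehat f_{\rm LS})\le\Lambda\, n^{-(M+m)/(M+2m)}$. If $M\ge m+d$, then $\mathcal E_n(\widehat f_{\rm LS})\le\Lambda/n$.*

*(b) If $M<d$ and $q:=\min\{m,d-M\}$, then $\mathcal E_n(\widehat f_{\rm LS})\ge c\,n^{-(M+q)/(M+2q)}$.*

*In particular, for $m+2\le M\le d-m$,*

$$c\,n^{-\frac{M+m}{M+2m}}\le\mathcal E_n(\widehat f_{\rm LS})\le\Lambda\,n^{-\frac{M+m}{M+2m}} .$$

A better estimator trains the narrow network first and then widens it. Let $\delta:=C\log n/\sqrt n$ be as in Lemma A.1. Let $\widetilde f$ minimize $\widehat R$ over $\mathcal F$ up to $1/n$. The *anchored estimator* minimizes

$$\widehat R(f)+\delta\,\|f-\widetilde f\|\tag{1}$$

over $\mathcal F^+$ up to $1/n$. The penalty involves only the known input distribution.

**Theorem 2.2 (Minimax rate).** *Let $d\ge2m$ and $M\ne m+1$. Then $c\,n^{-\gamma}\le\mathcal E_n^*\le\Lambda\,n^{-\gamma}$, where*

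$$\gamma=\begin{cases}1/2,&M=m,\\[2pt] \dfrac{3m-M}{5m-2M},&m+2\le M\le2m,\\[6pt] 1,&M\ge2m.\end{cases}$$

*The upper bound is attained by least squares when $M=m$, and by the anchored estimator otherwise.*

At $M=m+1$ our bounds do not match. The proofs give $\mathcal E_n(\widehat f_{\rm LS})\le\Lambda n^{-2/3}$ and, for $d\geq2m$, $\mathcal E_n^*\ge c\,n^{-(2m-1)/(3m-2)}$.

Consider the sample size needed for excess risk $\varepsilon^2$ when $d\ge3m$, ignoring logarithms. It is $\varepsilon^{-4}$ at width $m$, as proposed by Golestaneh et al. At width $2m$, it is $\varepsilon^{-8/3}$ for least squares and $\varepsilon^{-2}$ for the anchored estimator.

The proof also bounds the ordinary learning curve. The coefficient of $1/\sqrt n$ is controlled by how much the approximation error decreases from $\mathcal F$ to $\mathcal F^+$.

**Corollary 2.3 (Learning curve).** *Let $M\ge m+2$ and $R_+:=\inf_{f\in\mathcal F^+}R(f)$. For every target with $|f^*|\le1$,*

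$$\mathbb E\,R(\widehat f_{\rm LS})\le R_++\Lambda\left(\frac{(R_0-R_+)^{\frac{M}{2(M+m)}}}{\sqrt n}+\frac1n\right).$$

## 3 Technical results

We write $P_S$ for the orthogonal projection onto a subspace $S$. A function $f$ is a *$D$-index function* if $f=f\circ P_S$ for some $S$ of dimension $D$. A network of width $M$ is a $\min\{M,d\}$-index function.

**Definition 3.1 (Projection seminorm).** Let $\mathcal A_1$ be the family of closed half-spaces. For $2\le k\le d$, let $\mathcal A_k$ consist of the cylinders $\{x:P_Ex\in T\}$, where $\dim E=k$ and $T$ is a closed, nondegenerate $k$-simplex in $E$. Define

$$\|r\|_{(k)}:=\sup_{A\in\mathcal A_k}\frac{|\langle r,1_A\rangle|}{\mu(A)^{1/2}} .$$

The first lemma shows that $k$ extra neurons per layer can exploit any residual that this seminorm detects.

**Lemma 3.2 (Gain from extra width).** *Let $1\le k\le d$.*

*(a) For $A\in\mathcal A_k$, the function $1_A$ is a pointwise limit of networks of width $k$ with values in $[0,1]$.*

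*(b) Let $k\le M-m$, $f\in\mathcal F$ and $\nu:=\|f^*-f\|_{(k)}$. There is an $f^+\in\mathcal F^+$ with*

$$R(f^+)\le R(f)-c\nu^2,\qquad\|f^+-f\|\le2\nu .$$

The second lemma is the main step. It shows that a residual that correlates with a difference of deep networks must be detected by the seminorm.

**Lemma 3.3 (Projection inequality).** *Let $1\le k\le D\le d$. Set $t:=k/D$ if $k\ge2$, and $t:=0$ if $k=1$. Let $f_0,f_1\in\mathcal F^+$ be $D$-index functions, possibly for different subspaces. Every measurable $r$ with $|r|\le2$ satisfies*

$$|\langle r,f_1-f_0\rangle|\le\Lambda\,\|r\|_{(k)}\,\|f_1-f_0\|^{t}+\frac Cn .$$

The difference $f_1-f_0$ can depend on $2D$ directions. Obtaining the denominator $D$ nevertheless is what makes our upper and lower bounds match.

For the lower bounds, we construct two features that together use more directions than the first layer can hold. Let $m\le D\le M$. Let $E_0,E_1$ be coordinate subspaces with

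$$\dim E_0=m,\qquad\dim E_1=D,\qquad\dim(E_0+E_1)=M+q,\qquad q\ge1.\tag{2}$$

For small $p>0$, let $A_i$ be the cylinder over a regular simplex in $E_i$, centered at the origin and scaled so that $\mu(A_i)=4p$. Set

$$\psi_i:=\tfrac121_{A_i},\qquad f^\circ:=\psi_0+\psi_1 .$$

Then $\|\psi_i\|^2=p$ and $\int\psi_i\,d\mu=2p$.

**Lemma 3.4 (Competing features).** *Let $t:=1-q/D$ and $p\le c$. Then $p\le\|\psi_0-\psi_1\|^2\le2p$, and the following statements hold for every $M$-index function $f\in L_2(\mu)$.*

*(a) We have*

$$\|f-f^\circ\|^2\ge p+\tfrac12\min_i\|f-\psi_i\|^2-Cp^{2-t}.$$

*(b) If $D=M=q=m$, then $\|f-f^\circ\|\ge\|\psi_i+2p-f^\circ\|$ for $i=0,1$.*

## 4 Proofs of the main results

The exponents come from the increasing function

$$\Gamma(t):=\frac{2-t}{3-2t},\qquad0\le t\le1 .$$

It satisfies $\Gamma(0)=2/3$, $\Gamma(1)=1$, and

$$\Gamma\Bigl(1-\frac qM\Bigr)=\frac{M+q}{M+2q},\qquad\Gamma\Bigl(\frac{M-m}m\Bigr)=\frac{3m-M}{5m-2M}.$$

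By Lemma A.1, with probability at least $1-1/n$,

$$\bigl|\widehat R(f)-\widehat R(f')-R(f)+R(f')\bigr|\le\delta\|f-f'\|+\delta^2\quad\text{for all }f,f'\in\mathcal F^+ .\tag{3}$$

### 4.1 Upper bounds

We work on the event (3). Its complement contributes at most $C/n$ to the expected risk. Fix $f_0\in\mathcal F$ with $R(f_0)\le R_0+n^{-2}$.

**Least squares.** Write $\widehat f=\widehat f_{\rm LS}$. By (3),

$$R(\widehat f)\le R(f)+\delta\|\widehat f-f\|+2\delta^2\quad\text{for all }f\in\mathcal F^+ .\tag{4}$$

Taking $f=f_0$ gives the bound $\Lambda n^{-1/2}$, which settles the case $M=m$.

For $M>m$, set $D:=\min\{M,d\}$ and $k:=\min\{M-m,D\}$, and take $t$ from Lemma 3.3. Let

$$\Delta:=\|\widehat f-f_0\|,\qquad\nu:=\|f^*-f_0\|_{(k)} .$$

We have $R(\widehat f)-R(f_0)=\Delta^2-2\langle f^*-f_0,\widehat f-f_0\rangle$. Hence (4) with $f=f_0$ and Lemma 3.3 give

$$\Delta^2\le\Lambda\nu\Delta^t+C\delta^2,\qquad\text{so that}\qquad\Delta\le\Lambda\nu^{1/(2-t)}+C\delta .\tag{5}$$

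Next, (4) with the function $f_0^+$ of Lemma 3.2 gives

$$R(\widehat f)-R(f_0)\le-c\nu^2+C\delta(\Delta+\nu)+C\delta^2 .\tag{6}$$

We insert (5) and use $C\delta\nu\le c\nu^2/2+C\delta^2$ to obtain

$$R(\widehat f)-R(f_0)\le\sup_{s\ge0}\Bigl\{\Lambda\delta s^{1/(2-t)}-\frac c2s^2\Bigr\}+C\delta^2\le\Lambda\,\delta^{2\Gamma(t)}\le\Lambda\,n^{-\Gamma(t)} .\tag{7}$$

If $M\ge m+2$, then $t\ge1-m/M$. If $M\ge m+d$, then $t=1$. This proves Theorem 2.1(a). If $M=m+1$, then $t=0$, which gives the exponent $2/3$.

**Corollary 2.3.** Choose $f_+\in\mathcal F^+$ with $R(f_+)\le\min\{R(f_0),R_++1/n\}$. Since $R(f_+)\le R(f_0)$, the derivation of (5) also applies to $\|f_+-f_0\|$. Therefore

$$\|\widehat f-f_+\|\le\Lambda\nu^{1/(2-t)}+C\delta .$$

Lemma 3.2 gives $c\nu^2\le R_0-R_++n^{-2}$. The claim now follows from (4) with $f=f_+$, because $0\le R_0-R_+\le1$ and $1/(4-2t)\ge M/(2M+2m)\ge1/4$.

**The anchored estimator.** Let $M>m$, and let $\widehat f$ minimize (1) up to $1/n$. We apply (3) to the pairs $(\widehat f,\widetilde f)$ and $(f,\widetilde f)$ and get

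$$R(\widehat f)\le R(f)+2\delta\|f-\widetilde f\|+3\delta^2\quad\text{for all }f\in\mathcal F^+ .\tag{8}$$

This time set $D:=\min\{m,d\}$ and $k:=\min\{M-m,D\}$, and take $t$ from Lemma 3.3. Let

$$h:=\widetilde f-f_0,\qquad\Delta:=\|h\|,\qquad\nu:=\max_{g\in\{f_0,\widetilde f\}}\|f^*-g\|_{(k)} .$$

Both $f_0$ and $\widetilde f$ are $D$-index functions. Moreover, $|h|\le2$ and $\|h\|_{(k)}\le2\nu$. Lemma 3.3 with $r=h$ therefore gives (5).

Let $g$ attain the maximum that defines $\nu$. We have $\|g-\widetilde f\|\le\Delta$. By (3) and the definition of $\widetilde f$, we also have $R(g)\le R(f_0)+\delta\Delta+2\delta^2$. Hence (8) with $f=g^+$ gives (6), and (7) follows as before.

For $d\ge2m$ and $M\ge m+2$, we have $t=\min\{1,(M-m)/m\}$. This proves the remaining upper bounds of Theorem 2.2.

### 4.2 Lower bounds

In the setting of Lemma 3.4, we have $0\le t<1$. For a small constant $\eta>0$, set

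$$p:=\eta\,n^{-1/(3-2t)},\qquad\alpha:=\frac{\sigma}{\sqrt{2np}},\qquad w:=\sqrt{p/n}=\sqrt\eta\;n^{-\Gamma(t)} .$$

As $n\to\infty$, we have $np\to\infty$, $\alpha\to0$ and $\delta^2=o(w)$. Furthermore,

$$\alpha p=\sigma w/\sqrt2,\qquad p^{2-t}=\eta^{3/2-t}w\le\sqrt\eta\,w .\tag{9}$$

Consider the targets $f_i^*:=(1-\alpha)f^\circ+\alpha\psi_i$, which take values in $[0,1]$. Expanding the squares gives

$$\|f-f_i^*\|^2-\|\psi_i-f_i^*\|^2=(1-\alpha)\bigl(\|f-f^\circ\|^2-\|\psi_i-f^\circ\|^2\bigr)+\alpha\|f-\psi_i\|^2 .\tag{10}$$

Since $\|\psi_i-f^\circ\|^2=p$, Lemma 3.4(a) shows that every $f\in\mathcal F^+$ satisfies

$$\|f-f_i^*\|^2-\|\psi_i-f_i^*\|^2\ge\tfrac14\min_j\|f-\psi_j\|^2+\alpha\|f-\psi_i\|^2-Cp^{2-t}.\tag{11}$$

If $\dim E_i=m$, then $\psi_i$ lies in the $L_2(\mu)$-closure of $\mathcal F$ by Lemma 3.2(a). In that case the left side of (11) is at most $R(f)-R_0$ under the target $f_i^*$.

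**Theorem 2.1(b).** Take $D=M$ and $q=\min\{m,d-M\}$ in (2), and let the target be $f_0^*$. Both $\psi_0$ and $\psi_1$ are bounded pointwise limits of members of $\mathcal F^+$. Hence (3) extends to them, and

$$\widehat R(\widehat f_{\rm LS})\le\widehat R(\psi_1)+1/n .\tag{12}$$

Suppose that (3) holds and that $f\in\mathcal F^+$ satisfies $\|f-\psi_0\|\le\|f-\psi_1\|$. By (9) and (11), for small $\eta$ and large $n$,

$$\widehat R(f)-\widehat R(\psi_0)\ge\tfrac14\|f-\psi_0\|^2-\delta\|f-\psi_0\|-\delta^2-Cp^{2-t}\ge-2\delta^2-Cp^{2-t}\ge-\frac w2 .\tag{13}$$

The difference $\widehat R(\psi_1)-\widehat R(\psi_0)$ is an average of $n$ independent copies of $(\psi_0-\psi_1)(2y-\psi_0-\psi_1)$. By (10), this variable has mean $\alpha\|\psi_0-\psi_1\|^2\le\sqrt2\sigma w$. Conditioning on $x$ shows that its variance is at least $4\sigma^2p$. Its third absolute central moment is at most $Cp$. Since $np\to\infty$, the Berry–Esseen theorem gives

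$$\mathbb P\bigl(\widehat R(\psi_1)-\widehat R(\psi_0)\le-w\bigr)\ge2c_0$$

for large $n$, where $c_0>0$ depends only on $\sigma$.

With probability at least $c_0$, this event and (3) both occur. Then (12) and (13) force $\widehat f_{\rm LS}$ to be closer to $\psi_1$ than to $\psi_0$, so $\|\widehat f_{\rm LS}-\psi_0\|^2\ge p/4$. Taking expectations in (11) yields

$$\mathcal E_n(\widehat f_{\rm LS})\ge c_0\alpha p/4-Cp^{2-t}.$$

By (9), this is at least $c\,n^{-\Gamma(t)}$ once $\eta$ is small enough. Here $t=1-q/M$, as required.

**Theorem 2.2 for $m<M<2m$.** Take $D=m$ and $E_0\perp E_1$. Then $q=2m-M$ and $t=(M-m)/m$. The Kullback–Leibler divergence between the laws of the sample under $f_0^*$ and $f_1^*$ is

$$\frac{n\alpha^2\|\psi_0-\psi_1\|^2}{2\sigma^2}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Every function $f$ satisfies $\sum_i\|f-\psi_i\|^2\ge p/2$. Hence every estimator satisfies $\max_i\mathbb E_i\|\widehat f-\psi_i\|^2\ge p/8$, where $\mathbb E_i$ refers to the target $f_i^*$. For small $\eta$, (9) and (11) give

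$$\mathcal E_n^*\ge\alpha p/8-Cp^{2-t}\ge c\,n^{-\Gamma(t)} .$$

**Theorem 2.2 for $M=m$.** Use the same subspaces, but keep $p$ fixed and small. Replace $\psi_i$ by $\psi_i+2p$ in the definition of $f_i^*$ and in (10), leaving $f^\circ$ unchanged. These two functions lie in the closure of $\mathcal F$. By Lemma 3.4(b), the first term on the right of (10) is nonnegative. The two-point argument now gives $\mathcal E_n^*\ge\alpha p/8\ge c/\sqrt n$.

**Theorem 2.2 for $M\ge2m$.** The constant targets $0$ and $\sigma/\sqrt n$ belong to $\mathcal F$. The two-point argument applied to them gives $\mathcal E_n^*\ge c/n$. ∎

## 5 Conclusion

For deep ReLU networks with bounded outputs and high-dimensional Gaussian inputs, $1/\sqrt n$ and $1/n$ are the endpoints of a family of worst-case rates. The rate that applies is determined by the ratio of the trained width to the benchmark width, and by the training criterion. Least squares can spend its whole first layer on a feature that only appears better because of noise. The anchored estimator avoids this loss because its error is governed by differences of two narrow networks.

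Our results describe growing $n$ at a fixed architecture. The constants and the powers of $\log n$ grow with the size of the problem, and the hardest targets depend on $n$. We analyze global minimizers and make no claim about gradient methods. The exact exponents remain open for $M=m+1$, for two hidden layers, and for least squares with $d-m<M<d+m$.

## A Further technical results

We use the following published facts.

**John's theorem** (John, 1948). A convex body in $\mathbb R^D$ contains an ellipsoid whose $D$-fold dilate about its center contains the body.

**The Rogers–Shephard inequality** (Rogers and Shephard, 1958). For a convex body $T\subset\mathbb R^d$ and a subspace $S$ of dimension $D$,

$$\operatorname{vol}_D(P_ST)\,\max_{y}\operatorname{vol}_{d-D}\bigl(T\cap(y+S^\perp)\bigr)\le\binom dD\operatorname{vol}_d(T).$$

**Gebelein's inequality** (Janson, 1997, Chapter 10). Let $X\sim\mu$, and let $g=g\circ P_E\in L_2(\mu)$ have mean zero. Then

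$$\bigl\|\mathbb E[g(X)\mid P_SX]\bigr\|\le\|P_EP_S\|_{\rm op}\|g\|.$$

**Talagrand's inequality for classes of VC type** (Giné and Guillou, 2001, Section 2). Let $\mathcal H$ be a pointwise separable class of functions bounded by $U$. Suppose that its $L_2(Q)$-covering numbers at radius $\epsilon U$ are at most $(A/\epsilon)^v$ for all probability measures $Q$ and all $\epsilon\in(0,1)$. Suppose also that all second moments are at most $s^2$, where $U/\sqrt n\le s\le U$. Then, with probability at least $1-n^{-2}$, all empirical means over $\mathcal H$ differ from their expectations by at most

$$C(A,v)\Bigl(s\sqrt{\frac{\log n}n}+\frac{U\log n}n\Bigr).$$

**Lemma A.1 (Uniform deviations).** *There is a constant $C\ge1$ such that, for every target, (3) holds with $\delta=C\log n/\sqrt n$ and probability at least $1-1/n$.*

*Proof.* Replace $u_i$ by $u_i1\{|u_i|\le\sigma\sqrt{6\log n}\}$. The new noise is centered, and the sample is unchanged with probability at least $1-2n^{-2}$. The squared loss is now $U_0$-Lipschitz in $f(x)\in[-B,B]$, with $U_0=C\sqrt{\log n}$.

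The class $\mathcal F^+$ has finite pseudodimension (Bartlett et al., 2019), and hence uniformly polynomial covering numbers (Haussler, 1992). It is pointwise separable because networks are continuous in their parameters. The class of loss differences therefore satisfies the covering assumption with $U=2BU_0$ and constant $A,v$.

For each integer $0\le j\le\frac12\log_2n$, apply Talagrand's inequality with $s=U2^{-j}$ to the pairs with $\|f-f'\|\le2B\,2^{-j}$. A union bound shows that the left side of (3) is at most

$$CU\Bigl(\|f-f'\|\sqrt{\frac{\log n}n}+\frac{\log n}n\Bigr)$$

for all pairs, with the stated probability. ∎

## B Proofs of the technical results

### B.1 Proof of Lemma 3.2

**(a)** For a half-space $\{\ell\ge0\}$, use $\phi(1-\phi(-\kappa\ell))$ and let $\kappa\to\infty$. Further layers pass a nonnegative value on unchanged.

For $k\ge2$, we may work in $\mathbb R^k$. Let $\lambda_0,\dots,\lambda_k$ be the barycentric coordinates of the simplex. The gradients of $\lambda_0$ and $\lambda_1$ are linearly independent. We can therefore choose $v$ with $\nabla\lambda_0\cdot v=1$ and $\nabla\lambda_1\cdot v=-\kappa$. Define

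$$J(x):=x+\phi(-\lambda_0(x))v=\bigl(x-\lambda_0(x)v\bigr)+\phi(\lambda_0(x))v .$$

The affine map $x\mapsto x-\lambda_0(x)v$ has rank $k-1$. On $\{|x|\le\kappa\}$, it is reproduced by $k-1$ neurons with large biases. Thus one layer of $k$ neurons, followed by an affine map, gives a function $\widetilde J$ that equals $J$ on this ball. Two more layers compute

$$g_\kappa(x):=\phi\Bigl(1-\sum_{i=1}^k\phi\bigl(-\kappa\lambda_i(\widetilde J(x))\bigr)\Bigr)\in[0,1].$$

Fix $x$. If $\lambda_0(x)\ge0$, then $J(x)=x$, and $g_\kappa(x)\to1_A(x)$. If $\lambda_0(x)<0$, then $\lambda_1(J(x))=\lambda_1(x)-\kappa|\lambda_0(x)|\to-\infty$, and $g_\kappa(x)\to0$.

**(b)** If $\nu=0$, take $f^+=f$. Otherwise, let $r:=f^*-f$ and choose $A\in\mathcal A_k$ with $\varrho:=|\langle r,1_A\rangle|/\mu(A)^{1/2}\ge\nu/2$. Set

$$\beta:=\min\{1,(B-1)/2\},\qquad g:=\beta\,\frac{\langle r,1_A\rangle}{\mu(A)}\,1_A .$$

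Then $|g|\le B-1$, $\|g\|\le\nu$, and

$$R(f+g)=R(f)-(2\beta-\beta^2)\varrho^2\le R(f)-\beta\nu^2/4 .$$

Replace $1_A$ by a network from (a) that is close enough to it in $L_2(\mu)$. Running this network in parallel with $f$ gives $f^+$. ∎

### B.2 Proof of Lemma 3.3

Write $h:=f_1-f_0$ and $\Delta:=\|h\|$. Choose an integer $1\le K\le C\sqrt{\log n}$ such that $Q:=[-K,K]^d$ satisfies $\mu(Q)\ge1-1/n$.

The activation patterns of the two networks cut $\mathbb R^d$ into at most $C$ polyhedra, each with at most $C$ facets, on which $h$ is affine. We intersect them with the cubes of a grid of side $1/K$ and triangulate. Up to a null set, this partitions $Q$ into at most $CK^{2d}$ nondegenerate simplices $T$.

For a subspace $S$, write $\mu_S(T):=\mu(T+S^\perp)$. This is the Gaussian measure of the projection of $T$ onto $S$. We repeatedly use the following observation.

> $(*)$ On a set of diameter at most $C/K$ within distance $CK$ of the origin, $e^{-|x|^2/2}$ varies by at most a constant factor.

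Steps 1 to 4 treat $k\ge2$. The case $k=1$ is covered at the end.

**Step 1: an envelope for $h$.** We claim that there are at most $CK$ nonnegative $D$-index functions $H_l$ with

$$|h|\le\sum_lH_l\ \text{ on }Q,\qquad\|H_l\|\le C\Delta .\tag{14}$$

Write $f_i(x)=F_i(U_ix)$, where $U_i\in\mathbb R^{D\times d}$ has orthonormal rows. By a singular value decomposition, we may assume that $U_1U_0^\top=\operatorname{diag}(\rho_j)$ with $\rho_j\in[0,1]$. Let $X\sim\mu$ and $Y_i:=U_iX$. Given $Y_0=z$, the vector $Y_1$ has law

$$\pi_z:=\mathcal N\bigl((\rho_jz_j)_j,\operatorname{diag}(1-\rho_j^2)\bigr).$$

Define

$$\Omega(z):=\Bigl(\int\bigl(F_1(z')-F_0(z)\bigr)^2\pi_z(dz')\Bigr)^{1/2},$$

so that $\mathbb E\,\Omega(Y_0)^2=\Delta^2$.

Let $N:=2dK$, and set $z_l(x):=(1-l/N)U_0x+(l/N)U_1x$ for $0\le l\le N$. The $j$th row of $U_1-U_0$ has squared length $2(1-\rho_j)\le2(1-\rho_j^2)$. In particular, coordinates with $\rho_j=1$ do not change with $l$. For $x\in Q$, it follows that

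$$D_{\rm KL}(\pi_{z_l}\,\|\,\pi_{z_{l+1}})\le D|x|^2/N^2\le1/4 .$$

The minimum of these two measures thus has mass at least $1/2$. The triangle inequality in $L_2$ of that minimum gives

$$|F_0(z_l)-F_0(z_{l+1})|\le\sqrt2\bigl(\Omega(z_l)+\Omega(z_{l+1})\bigr).$$

With $F:=F_1-F_0$, telescoping yields

$$|h(x)|\le|F(U_1x)|+2\sqrt2\sum_{l=0}^N\Omega(z_l(x)),\qquad x\in Q.$$

It remains to bound the norms of these terms. The vector $z_l(X)$ is a centered Gaussian with diagonal covariance between $I_D/2$ and $I_D$. Its density is at most $2^{D/2}$ times the standard one, so $\|\Omega\circ z_l\|\le C\Delta$.

The pair $(Y_0,Y_1)$ is exchangeable. Hence

$$F(Y_0)+F(Y_1)=\bigl[F_1(Y_1)-F_0(Y_0)\bigr]+\bigl[F_1(Y_0)-F_0(Y_1)\bigr]$$

has second moment at most $4\Delta^2$. Since $\rho_j\ge0$, the pair can be realized as conditionally independent and identically distributed given a common Gaussian component. This implies $\mathbb E[F(Y_0)F(Y_1)]\ge0$, and so $\mathbb E F(Y_1)^2\le2\Delta^2$. This proves (14).

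**Step 2: a small $D$-dimensional projection.** Fix a simplex $T$ of the partition with $a:=\max_T|h|>0$. Since $h$ is affine on $T$, equivalence of norms on the standard simplex gives $a\le C\operatorname{avg}_T|h|$. Here averages refer to Lebesgue measure.

Let $S_l$ be the subspace of $H_l$. The Rogers–Shephard inequality, the Cauchy–Schwarz inequality and $(*)$ give

$$\operatorname{avg}_TH_l\le C\operatorname{avg}_{P_{S_l}T}H_l\le C\|H_l\|\,\mu_{S_l}(T)^{-1/2}.$$

By (14), one of these subspaces, which we call $S$, satisfies

$$a^2\mu_S(T)\le CK^2\Delta^2 .\tag{15}$$

**Step 3: a small $k$-dimensional projection.** We find a subspace $E\subset S$ of dimension $k$ with $\mu_E(T)\le C\mu_S(T)^{k/D}$. If $k=D$, take $E=S$.

Otherwise, apply John's theorem to $P_ST$. Let the ellipsoid have center $z_0$, axes $e_1,\dots,e_D$ and semi-axes $s_1\le\dots\le s_D$. With $\xi:=e^{-|z_0|^2/2}$, observation $(*)$ gives

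$$\mu_S(T)\ge c\,\xi s_1\cdots s_D .$$

We compare two choices of $E$.

- If $E$ is spanned by $e_1,\dots,e_k$, then $\mu_E(T)\le Cs_1\cdots s_k$.
- If $E$ contains $e_1,\dots,e_{k-1}$ and $z_0$, then $\mu_E(T)\le Cs_1\cdots s_{k-1}\,\xi s_D$.

The smaller bound is $C$ times the product of the $k$ smallest of the $D$ numbers $s_1,\dots,s_{D-1},\xi s_D$. This product is at most the $(k/D)$th power of the product of all $D$ numbers, which gives the desired $E$. By (15) and $a\le2B$,

$$a\,\mu_E(T)^{1/2}\le Ca^{1-t}(K\Delta)^t\le CK\Delta^t .\tag{16}$$

**Step 4: reconstruction from projections.** We show that

$$|\langle r,h1_T\rangle|\le C(\log n)^{d+1}\,a\,\mu_E(T)^{1/2}\,\|r\|_{(k)}+C\mu(T)/n .\tag{17}$$

*Smooth pieces.* Let $v_0,\dots,v_d$ be the vertices of $T$, and let $\lambda_0,\dots,\lambda_d$ be its barycentric coordinates. Fix a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}\zeta(2^js)=1$ for $0<s\le1$. Almost everywhere,

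$$h1_T=\sum_{j_0,\dots,j_d\ge0}h\prod_{i=0}^d\zeta(2^{j_i}\lambda_i).$$

The terms with $\max_ij_i>\log_2n$ sum to a function that is bounded by $a$ and supported in $T\cap\{\min_i\lambda_i\le2/n\}$. By $(*)$, they contribute at most $C\mu(T)/n$ to (17).

At most $C(\log n)^{d+1}$ terms remain. Fix a nonzero one. At a point of its support, some $\lambda_i$ is at least $1/(d+1)$, and then $2^{j_i}\le2(d+1)$. We relabel so that $i=0$ and introduce the coordinates

$$z=(2^{j_i}\lambda_i)_{i=1}^d,\qquad x=v_0+Gz .$$

The matrix $G$ has columns $2^{-j_i}(v_i-v_0)$. In these coordinates the term equals $a\chi(z)$, where $\chi$ is smooth and supported in $[1/2,2]^d$. The derivatives of $\chi$ of each fixed order are bounded by a constant, because the affine functions $h/a$ and $2^{j_0}\lambda_0$ on $T$ have bounded coefficients in $z$.

*An enclosing cylinder.* Let $\mathbb B$ be the unit ball. The map $z\mapsto v_0+Gz$ sends the standard simplex into $T$. Hence $T$ contains a translate of $cG\mathbb B$.

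Since $k\ge2$, there is a unit vector $e\in E$ orthogonal to $v_0$. Set $E':=E\cap e^\perp$, so that $P_{E'}v_0=P_Ev_0$. Define

$$b:=1/|G^{-1}e|,\qquad v:=bG^{-1}e,\qquad V:=\operatorname{vol}_{k-1}(P_{E'}G\mathbb B),\qquad\xi':=e^{-|P_Ev_0|^2/2}.$$

The ellipsoid $P_EG\mathbb B$ contains $\pm be$. By the Rogers–Shephard inequality, its volume is at least $cbV$. Thus $(*)$ gives $\mu_E(T)\ge c\,\xi'bV$.

Circumscribe a box about the ellipsoid $P_{E'}(v_0+2\sqrt d\,G\mathbb B)$ in $E'$, with sides parallel to the axes of that ellipsoid. Let $Z\subset\mathbb R^d$ be the cylinder over this box. It contains the support of our term. By $(*)$, $\mu(Z)\le C\xi'V$, and hence

$$b\,\mu(Z)\le C\mu_E(T).$$

Let $\omega$ be a unit vector with $\omega\cdot v\ne0$, and let $I$ be a bounded interval of length $|I|$. Set $Z_{\omega,I}:=Z\cap\{x:\omega\cdot z\in I\}$. The set $Z$ is invariant under translations along $e$. On each line parallel to $e$, the condition $\omega\cdot z\in I$ selects an interval of length $b|I|/|\omega\cdot v|$. Therefore

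$$\mu(Z_{\omega,I})\le\frac{C\mu_E(T)\,|I|}{|\omega\cdot v|}.$$

The set $Z_{\omega,I}$ is a cylinder over a $k$-dimensional parallelepiped. Up to a null set, it splits into $k!$ members of $\mathcal A_k$. It follows that

$$|\langle r,1_{Z_{\omega,I}}\rangle|\le C\|r\|_{(k)}\Bigl(\frac{\mu_E(T)\,|I|}{|\omega\cdot v|}\Bigr)^{1/2}.\tag{18}$$

*Plane waves.* Fourier inversion in polar coordinates gives

$$\chi(z)=\int_{\mathbb S^{d-1}}\theta_\omega(\omega\cdot z)\,d\omega,\qquad\theta_\omega(s):=\frac1{2(2\pi)^d}\int_{\mathbb R}|\tau|^{d-1}\widehat\chi(\tau\omega)e^{\mathrm i\tau s}\,d\tau .$$

Each $\theta_\omega$ vanishes at $\pm\infty$, so $\int\theta_\omega'=0$. Since $d\ge2$, the function $\tau|\tau|^{d-1}\widehat\chi(\tau\omega)$ and its first two weak derivatives are integrable, uniformly in $\omega$. Two integrations by parts give $|\theta_\omega'(s)|\le C/(1+s^2)$. We can thus write

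$$\chi(z)=-\int_{\mathbb S^{d-1}}\int_{\mathbb R}\theta_\omega'(s)\bigl(1\{\omega\cdot z\le s\}-1\{\omega\cdot z\le0\}\bigr)\,ds\,d\omega .\tag{19}$$

Multiplying by $1_Z$ leaves the left side unchanged. It turns the bracket into $\pm1_{Z_{\omega,I}}$ with $|I|=|s|$. By (18),

$$|\langle r,\chi(z(\cdot))\rangle|\le C\|r\|_{(k)}\,\mu_E(T)^{1/2}\int_{\mathbb S^{d-1}}\frac{d\omega}{|\omega\cdot v|^{1/2}}\int_{\mathbb R}\frac{|s|^{1/2}}{1+s^2}\,ds .$$

Both integrals are finite, and the first does not depend on the unit vector $v$. Summing over the smooth pieces proves (17).

**Conclusion.** We combine (16) and (17) and sum over the at most $CK^{2d}$ simplices. The complement of $Q$ contributes at most $C/n$. This proves the lemma for $k\ge2$.

For $k=1$, we use the same smooth pieces and apply (19) without the factor $1_Z$. Every half-space $A$ satisfies $|\langle r,1_A\rangle|\le\|r\|_{(1)}$. Each piece therefore contributes at most $C\|r\|_{(1)}$, and summation gives the claim with $t=0$. ∎

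### B.3 Proof of Lemma 3.4

Let $\epsilon_i$ be the circumradius of the simplex in $E_i$. For small $p$, we have $\epsilon_i\le Cp^{1/\dim E_i}\le Cp^{1/D}$. By (2), the space $E_1$ contains a direction orthogonal to $E_0$. Hence $0\le\langle\psi_0,\psi_1\rangle\le p\epsilon_1$, which proves the bounds on $\|\psi_0-\psi_1\|^2$.

Let $f=f\circ P_S$ with $\dim S=M$. Let $X\sim\mu$, and let $\Pi$ denote conditional expectation given $P_SX$. Let $\tau_{j,l}$ be the singular values of $I-P_S$ restricted to $E_j$. Given $P_SX$, the vector $P_{E_j}X$ is Gaussian, with standard deviations $\tau_{j,l}$ along orthogonal axes. Since $|P_{E_j}x|\le\epsilon_j$ on $A_j$,

$$0\le\Pi\psi_j\le\frac12\prod_l\min\{1,\epsilon_j/\tau_{j,l}\}.$$

Integrating against $\psi_j$ and $\psi_{1-j}$ gives

$$\max\bigl\{\|\Pi\psi_j\|^2,\langle\Pi\psi_j,\psi_{1-j}\rangle\bigr\}\le p\prod_l\min\{1,\epsilon_j/\tau_{j,l}\}.\tag{20}$$

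**(a)** For $\{i,j\}=\{0,1\}$, nonnegativity of $\langle\psi_0,\psi_1\rangle$ gives

$$\|f-f^\circ\|^2\ge p+\|f-\psi_i\|^2-2\langle\Pi\psi_j,f\rangle .\tag{21}$$

*Case 1: both $\|\Pi\psi_0\|^2$ and $\|\Pi\psi_1\|^2$ are less than $p/16$.* Then

$$\tfrac12\|f-\psi_i\|^2-2\langle\Pi\psi_j,f\rangle\ge\tfrac12p+\tfrac12\|f\|^2-\tfrac34\sqrt p\,\|f\|\ge0,$$

and (21) proves the claim.

*Case 2: $\|\Pi\psi_i\|^2\ge p/16$ for some $i$.* By (20),

$$\tau:=\max_l\tau_{i,l}\le16\epsilon_i\le1/3 .$$

Thus $P_SE_i$ has the same dimension as $E_i$. Let $j:=1-i$ and $E':=E_j\cap E_i^\perp$. Because these are coordinate subspaces, $\dim E'=M+q-\dim E_i$. For $e\in E_i$,

$$|P_{E'}P_Se|=|P_{E'}(I-P_S)e|\le\tau|e|\le\tfrac32\tau|P_Se|\le\tfrac12|P_Se| .\tag{22}$$

Consequently, the map $P_{E'}:S\to E'$ has at most $M-\dim E_i$ singular values above $1/2$. The same holds for its adjoint $P_S:E'\to S$. There is therefore a $q$-dimensional subspace of $E'\subset E_j$ on which $|(I-P_S)u|\ge|u|/2$.

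Hence at least $q$ of the values $\tau_{j,l}$ are at least $1/2$. The right side of (20) is then at most $Cp\epsilon_j^q\le Cp^{2-t}$, and

$$2\langle\Pi\psi_j,f\rangle\le\tfrac12\|f-\psi_i\|^2+2\|\Pi\psi_j\|^2+2\langle\Pi\psi_j,\psi_i\rangle\le\tfrac12\|f-\psi_i\|^2+Cp^{2-t}.$$

Inserting this into (21) proves (a).

**(b)** Now $E_0\perp E_1$ and $\epsilon_0=\epsilon_1=:\epsilon$. The centered functions $g_i:=\psi_i-2p$ are orthogonal and have squared norm $v:=p-4p^2\ge p/2$. We have

$$\|\psi_i+2p-f^\circ\|^2=v,\qquad\|f-f^\circ\|^2\ge2v-\|\Pi(g_0+g_1)\|^2 .$$

It suffices to show that $\|\Pi(g_0+g_1)\|^2\le v$. In Case 1, this quantity is at most $p/4$.

In Case 2, we have $S=P_SE_i$ and $E'=E_j$. By (22) and Gebelein's inequality, $\|\Pi g_j\|\le\frac32\tau\sqrt p$. If $\tau=0$, we are done. Otherwise, let $X'$ be a conditionally independent copy of $X$ given $P_SX$. Then

$$v-\|\Pi g_i\|^2=\|\psi_i\|^2-\|\Pi\psi_i\|^2=\tfrac14\mathbb P(X\in A_i,\ X'\notin A_i).$$

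Set $Y:=P_{E_i}X$ and $Y':=P_{E_i}X'$. The operator $\Sigma:=P_{E_i}P_SP_{E_i}$ on $E_i$ has smallest eigenvalue $1-\tau^2$. Given $Y$, the vector $Y'$ has law $\mathcal N(\Sigma Y,I-\Sigma^2)$. On $\{X\in A_i\}$, its conditional mean is within $\tau^2\epsilon\le\tau$ of $Y$. Its conditional covariance has an eigenvalue of at least $\tau^2$. Hence the regular simplex has a facet along whose normal the conditional standard deviation is at least $c\tau$.

If $Y$ lies in the simplex within distance $\tau$ of the hyperplane of this facet, then $Y'$ leaves the simplex with conditional probability at least $c$. Since $\tau\le16\epsilon$, such values of $Y$ have probability at least $cp\tau/\epsilon$. We conclude that

$$\|\Pi(g_0+g_1)\|^2\le v-\frac{cp\tau}{\epsilon}+3p\tau+\frac94p\tau^2\le v$$

once $p$, and with it $\epsilon$, is small enough. ∎
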